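# On the Step Sizes of the Generalized Weiszfeld Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which step sizes $(c_r)$ Weiszfeld's algorithm converges, for all data and from every starting point, to a minimizer of $\frac{\lambda}{2}\|Kx-f\|^2+\sum_i w_i\|x-p_i\|$. For the classical median problem, $\lambda=0$, we answer this question for all positive sequences. For general $\lambda\ge0$ we answer it for all positive sequences except those with $\limsup c_r=2$ and $\sum(c_r-2)_+=\infty$. Apart from these, the algorithm, with a modified step at the points $p_i$, converges for every linear operator $K$ if and only if
$$\tfrac12\le\limsup_{r\to\infty}c_r\le2\qquad\text{and}\qquad\sum_r c_r(2-c_r)=\infty .$$
The minimizer need not be unique. This extends and corrects a theorem of Setzer, Steidl and Teuber, which assumes $K=I$, a unique minimizer and $1\le c_r<2$. It also shows that every schedule with $\limsup c_r>2$, as used to accelerate gradient descent, fails for some data and starting point.

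## 1 Introduction

Medians of vector-valued data have in general no closed form and must be computed iteratively. For pairwise different points $P=\{p_1,\dots,p_M\}\subset\mathbb R^d$, $M\ge1$, weights $w_i>0$, $f\in\mathbb R^{\tilde d}$ and $K\in\mathbb R^{\tilde d,d}$, a generalized median is a minimizer of
$$E(x):=\frac{\lambda}{2}\|Kx-f\|^2+\sum_{i=1}^M w_i\|x-p_i\|,\qquad\lambda\ge0, \tag{1}$$
where $\|\cdot\|$ is the Euclidean norm. Matrix medians with respect to the Frobenius norm are of the same form.

The standard method for $\lambda=0$ is due to Weiszfeld [13]. Kuhn [6] proved its convergence when no iterate lies in $P$. Local rates were given by Katz [5] and a non-asymptotic rate by Beck and Sabach [3]. Steps which leave a non-optimal point of $P$ were proposed by Ostresh [9] and by Vardi and Zhang [11]. Ostresh also showed that the step may be multiplied by a factor between 1 and 2. For the interpretation by quadratic majorization see [12], and for overviews see [3] and [8, Section 2].

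Setzer, Steidl and Teuber [10] adapted Ostresh's method to (1). Their Theorem 3.10 asserts convergence from every starting point if $K=I$, the minimizer is unique and the step sizes satisfy $1\le c_r<2$. More recently it was found that gradient descent on smooth convex functions is accelerated by schedules which repeatedly exceed the analogous bound 2, see [1, 4]. This raises the question which step sizes Weiszfeld's algorithm can actually use.

In this paper, we remove the assumptions on $K$ and on uniqueness, and we replace $1\le c_r<2$ by conditions which are necessary and sufficient. For $\lambda=0$ the characterization covers all positive sequences. For $\lambda>0$ it leaves out only the *borderline* sequences, by which we mean those with
$$\limsup_{r\to\infty}c_r=2\qquad\text{and}\qquad\sum_r(c_r-2)_+=\infty .$$
No sequence in $(0,2]$ and no periodic sequence is borderline. One of our conditions, $\sum c_r(2-c_r)=\infty$, is familiar from relaxed iterations of firmly nonexpansive maps [2]. That theory does not apply here, since the Weiszfeld map need not even be continuous. Indeed a second threshold appears: steps which stay below a constant smaller than $1/2$ can be trapped behind a non-optimal point of $P$. We are not aware of an earlier occurrence of this threshold or of an earlier characterization of the step sizes.

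Section 2 introduces the algorithm and an energy identity. In Section 3 we state the characterization and prove that its conditions are necessary. Section 4 contains three complementary examples and Section 5 the conclusions. The convergence proofs are collected in the appendix.

## 2 Weiszfeld's Algorithm with a Linear Operator

The functional $E$ is convex and coercive. We set $\Delta(x):=E(x)-\min E$ and $A:=\lambda K^{\mathrm T}K$. For $\lambda=0$ we take $K=I$. Let
$$L(x):=\sum_{p_i\ne x}\frac{w_i}{\|x-p_i\|},\qquad S(x):=A+L(x)I,\qquad G_k:=\lambda K^{\mathrm T}(Kp_k-f)+\sum_{i\neq k}w_i\frac{p_k-p_i}{\|p_k-p_i\|}.$$
As in [10], put $G(x):=\nabla E(x)$ for $x\notin P$. Put $G(p_k):=0$ if $\|G_k\|\le w_k$, and $G(p_k):=(1-w_k/\|G_k\|)G_k$ otherwise. By Fermat's rule, $x$ is a minimizer if and only if $G(x)=0$. We define $H(x):=0$ at minimizers and elsewhere
$$H(x):=\begin{cases}S(x)^{-1}G(x)&\text{if }x\notin P,\\[1mm] \dfrac{\|G(x)\|^2}{\langle G(x),S(x)G(x)\rangle}\,G(x)&\text{if }x\in P.\end{cases} \tag{2}$$
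The denominator is positive. For $M\ge2$ the matrix $S(x)$ is positive definite, and for $M=1$ the vector $G(p_1)\neq0$ lies in the range of $A$.

**Weiszfeld's Algorithm:**
Choose $x^{(0)}\in\mathbb R^d$ and step sizes $c_r>0$. For $r=0,1,\dots$ compute
$$x^{(r+1)}=T_{c_r}(x^{(r)}),\qquad T_c(x):=x-cH(x)=(1-c)x+cT_1(x).$$

For $K=I$ this is exactly the algorithm of [10]. For other $K$ it differs only at the points of $P$, where [10] also uses $S^{-1}G$. The first example in Section 4 shows that a change is needed there.

The following lemma is the equality form of the descent estimate in [9] and [10, Lemma A.1].

**Lemma 2.1.** *Let $D(x):=\langle G(x),H(x)\rangle=\langle H(x),S(x)H(x)\rangle$ and*
$$R(x,c):=\sum_{p_i\ne x}w_i\frac{(\|T_c(x)-p_i\|-\|x-p_i\|)^2}{\|x-p_i\|}.$$
*Then, for all $x\in\mathbb R^d$ and $c>0$,*
$$2\big(E(x)-E(T_c(x))\big)=c(2-c)D(x)+R(x,c), \tag{3}$$
$$D(x)\le2\Delta(x),\qquad\Delta(T_c(x))\le\max\{1,(c-1)^2\}\,\Delta(x). \tag{4}$$

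**Proof:** Let $y:=T_c(x)$. We apply $a-b=\frac{a^2-b^2}{2b}-\frac{(a-b)^2}{2b}$ with $a=\|y-p_i\|$ and $b=\|x-p_i\|$. For $x\notin P$ this gives
$$E(y)-E(x)=\langle G(x),y-x\rangle+\tfrac12\langle y-x,S(x)(y-x)\rangle-\tfrac12R(x,c).$$
For $x=p_k$ the first term is replaced by $\langle G_k,y-x\rangle+w_k\|y-x\|$. This equals $\langle G(x),y-x\rangle$, because $y-x$ vanishes if $p_k$ is optimal and is a negative multiple of $G_k$ otherwise. Inserting $y-x=-cH(x)$ yields (3). The case $c=1$ gives $D\le2\Delta$, and then the second part of (4) follows from (3). □

Note that $D(x)>0$ unless $x$ is a minimizer, and that $H$ and $D$ are continuous outside $P$. In two situations the term $R$ ensures descent even for $c=2$.

**Lemma 2.2.** *Suppose that $\operatorname{aff}P=\mathbb R^d$ or $K=I$. Let $V:=\operatorname{aff}(P\cup\{f\})$ if $K=I$ and $\lambda>0$, and $V:=\operatorname{aff}P$ otherwise. Then*

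i) *$\operatorname{dist}(T_c(x),V)=|1-c|\operatorname{dist}(x,V)$ for all $x$ and $c>0$,*

ii) *$E(T_2(x))<E(x)$ for every $x\in V\setminus P$ which is not a minimizer.*

**Proof:** Let $m:=T_1(x)$. For $K=I$ and $x\notin P$ we have
$$\lambda(m-f)+\sum_{i=1}^M\frac{w_i}{\|x-p_i\|}(m-p_i)=0, \tag{5}$$
so that $m\in V$. For $x=p_k$ the same holds since $G_k$ is parallel to $V$. This proves i), the case $V=\mathbb R^d$ being trivial.

Let $x\in V\setminus P$ and $R(x,2)=0$. Then $m+H(x)$ and $m-H(x)$ have the same distance from each $p_i$. Hence the affine function $z\mapsto\langle H(x),m-z\rangle$ vanishes on $P$. If $K=I$ and $\lambda>0$, it also vanishes at $f$ by (5). Thus it vanishes on $V$, and $z=x$ gives $H(x)=0$. Now ii) follows from (3). □

## 3 Admissible Step Sizes

We call a positive sequence $(c_r)$ *admissible* for a class of problems (1) if the iterates converge to a minimizer for every problem in the class and every starting point. The numbers $d$ and $M$ vary within each class.

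### 3.1 Theoretical Results

We consider the following conditions:

- **(C1)** $\ \frac12\le\limsup_{r\to\infty}c_r\le2$.
- **(C2)** $\ \sum_r c_r(2-c_r)=\infty$.
- **(C3)** $\ \lim_{r\to\infty}\prod_{j=0}^r(1-c_j)=0$.
- **(C4)** $\ \sum_{r\ge s}c_r\prod_{j=s}^r(1-c_j)^{-2}=\infty$ for every $s$ such that $c_r\ne1$ for all $r\ge s$.

**Theorem 3.1.** *Let $(c_r)$ be a positive sequence which is not borderline. Then it is admissible*

i) *for all problems (1) if and only if (C1) and (C2) hold,*

ii) *for all problems with $K=I$ if and only if (C1) and (C3) hold,*

iii) *for all problems with $\operatorname{aff}P=\mathbb R^d$ and arbitrary $K$ if and only if (C1) holds.*

The second theorem includes the borderline sequences.

**Theorem 3.2.** *Let $(c_r)$ be any positive sequence.*

i) *Assume (C1). If $\operatorname{aff}P=\mathbb R^d$, or if $K=I$ and (C3) holds, then for every starting point either $x^{(r)}$ converges to a minimizer or $\|x^{(r)}\|\to\infty$.*

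ii) *The sequence is admissible for all problems with $\lambda=0$ if and only if (C1), (C3) and (C4) hold.*

Necessity is shown in the next subsection and all convergence statements in the appendix.

**Remark 3.3.** A constant step size $c$ is admissible for all problems (1) exactly if $\frac12\le c<2$. The sequence $1,2,2,2,\dots$ is admissible for $K=I$, but not for general $K$. The borderline sequence $c_0=1$, $c_r=2+\alpha/r$ with $\alpha>0$ is admissible for $\lambda=0$ exactly if $\alpha\le\frac12$. Finally, $c_r=2-2^{-r-1}$ lies in $[1,2)$ and violates (C3). Thus, for variable step sizes, (C3) has to be added to the assumptions of [10, Theorem 3.10].

### 3.2 Necessity of the Conditions

None of the orbits constructed here meets $P$. Hence the conditions cannot be weakened by choosing another step at the data points.

**Proposition 3.4.** *If (C1) fails, then there are a problem with $\lambda=0$, $d=1$, $M=3$ and a starting point for which the iterates stay away from the unique minimizer.*

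**Proof:** 1. Let $\limsup c_r<\frac12$. Choose $\eta>0$ with $(2+\eta)\limsup c_r<1$, and $s$ with $(2+\eta)c_r<1$ for $r\geq s$. Take the points $0,1,2$ with weights $2+\eta,1,1$. The minimizer is $0$. On $(1,2)$ we have $G=2+\eta$ and therefore
$$0<H(x)\le(2+\eta)\min\{x-1,\,2-x\}.$$
If $x^{(0)}<2$ is close enough to $2$, then $x^{(0)},\dots,x^{(s)}\in(1,2)$. For $r\ge s$ the map $T_{c_r}$ sends $(1,2)$ into itself.

2. Let $c_r\ge\bar c>2$ for infinitely many $r$. Consider
$$E(x)=|x|+w|x-1|+w|x+1|,\qquad w>0, \tag{6}$$
with minimizer $0$. On $(-1,1)$ the map $T_c$ coincides with
$$\varphi_c(x):=x-c\,\frac{x(1-x^2)}{1-x^2+2w|x|}.$$
This function is odd and continuous on $[-1,1]$ and fixes $\pm1$. For $a\in(0,1)$ and $J:=[a,1]$ we have $\varphi_c(a)<a$, so that
$$\varphi_c(J)\supset J\qquad\text{for all }c>0. \tag{7}$$
Choose $a$ with $(1-\bar c)a<-1$, and then $w$ so small that $\varphi_{\bar c}(a)<-1$. Then also $\varphi_c(J)\supset-J$ for all $c\ge\bar c$.

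We now use the covering argument of one-dimensional dynamics, cf. [7]. Let $\sigma_0:=1$. Let $\sigma_{r+1}:=-\sigma_r$ if $c_r\ge\bar c$, and $\sigma_{r+1}:=\sigma_r$ otherwise. Then $\varphi_{c_r}(\sigma_rJ)\supset\sigma_{r+1}J$ for all $r$. Hence, for each $n$, the starting points whose orbit under $\varphi_{c_0},\varphi_{c_1},\dots$ lies in $\sigma_rJ$ at all times $r\le n$ form a nonempty compact set. These sets are nested, so some orbit lies in $\sigma_rJ$ for all $r$. It changes sign infinitely often and thus never meets the fixed points $\pm1$. It is therefore an orbit of the algorithm, and $|x^{(r)}|\ge a$ for all $r$. □

These examples are not tied to $d=1$. We may place them on the first axis of $\mathbb R^d$ and add the points $\pm e_2,\dots,\pm e_d$ with a common small weight. The axis is then invariant, $0$ remains the minimizer, and the same arguments apply.

**Proposition 3.5.** *A sequence which is admissible for $\lambda=0$ satisfies (C3) and (C4).*

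**Proof:** 1. For $M=1$, $K=I$, $f=p_1=0$ and any $\lambda\ge0$ we have $T_c(x)=(1-c)x$. This gives (C3).

2. By Proposition 3.4 the sequence is bounded and $\sum c_r=\infty$. Assume that (C4) fails at $s$, and set $q_r:=\prod_{j=s}^{r-1}|1-c_j|>0$ for $r\ge s$. Then $\sum c_rq_{r+1}^{-2}<\infty$. Since
$$|q_{r+1}^{-2}-q_r^{-2}|=c_r|2-c_r|\,q_{r+1}^{-2},$$
the sequence $q_r^{-2}$ converges, and its limit is $0$ because $\sum c_r=\infty$. We replace $s$ by the last index at which $q_r$ is minimal and redefine $q_r$ accordingly. Then $q_s=1$, $q:=\min_{r>s}q_r>1$ and
$$\sigma:=\sum_{r\ge s}\frac{c_r}{|1-c_r|\,q_r^2}=\sum_{r\ge s}\frac{c_r|1-c_r|}{q_{r+1}^2}<\infty .$$
Choose $1/q<b<a<1$ and set $\eta:=\min\{1-a^2,\,b^2-q^{-2}\}$. We take (6) with $2w\sigma/\eta\le1-b/a$. By (7) there is an orbit in $[a,1)$ up to time $s$ with $x^{(s)}=a$. For $x\notin P$, the bound $L(x)\ge1/|x|$ gives
$$|T_1(x)|=\frac{w}{L(x)}\left|\frac1{|x-1|}-\frac1{|x+1|}\right|\le\frac{2w|x|}{|x^2-1|}.$$

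We claim that $|x^{(r)}|\ge bq_r$ for all $r\ge s$. This is true for $r=s$. If it holds for $j=s,\dots,r$, then $|(x^{(j)})^2-1|\ge\eta q_j^2$ for these $j$. In particular $x^{(j)}\notin P$, and
$$|x^{(r+1)}|\ge a\,q_{r+1}\prod_{j=s}^r\Big(1-\frac{2wc_j}{\eta\,|1-c_j|\,q_j^2}\Big)\ge a\,q_{r+1}\Big(1-\frac{2w\sigma}{\eta}\Big)\ge b\,q_{r+1}.$$
Thus $|x^{(r)}|\to\infty$, which contradicts admissibility. □

For $K=I$, a single step with $c_r=1$ moves the iterates into $V$ for good. For general $K$ such a step does not have this effect.

**Proposition 3.6.** *A sequence which is not borderline and is admissible for all problems (1) satisfies (C2).*

**Proof:** By Proposition 3.4 we have (C1), and hence $\sum(c_r-2)_+<\infty$. If (C2) fails, then $\sum c_r|2-c_r|<\infty$. Together with (C1) this yields an index $s$ with $c:=c_s>1$ and $c_r\ne1$ for $r>s$. Since $(1-c_r)^2=1-c_r(2-c_r)$, we have $\prod_{r>s}|1-c_r|>0$.

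Let $d=2$, $f=0$, $A=\operatorname{diag}(1,2)$ and $P=\{\pm p\}$ with $p=(1,1)^{\mathrm T}$. Let both weights be $\delta^2$. The unique minimizer is $0$, and for $x\notin P$,
$$T_1(x)=\nu(x)\Big(\frac{L(x)}{1+L(x)},\frac{L(x)}{2+L(x)}\Big)^{\mathrm T},\qquad\nu(x):=\frac{\|x+p\|-\|x-p\|}{\|x+p\|+\|x-p\|}.$$
Hence each $T_{c_r}$ agrees outside $P$ with a continuous map $\varphi_{c_r}$ which fixes $\pm p$ and $0$. On the line $p^\perp$ it is multiplication by $1-c_r$. For small $\delta$ the following statements hold:

a) $\langle\varphi_c(x),p\rangle<0$ if $\|x-p\|=\delta$. Indeed $L(x)\le2\delta$ there, so that $\varphi_c(x)\to(1-c)p$ uniformly as $\delta\to0$.

b) $\varphi_c(x)\ne0$ if $\|x-p\|\le\delta$. Otherwise there would be points $x\neq p$ with $T_1(x)=(1-1/c)x$ for a sequence $\delta\to0$. Since $x\to p$ and $\nu(x)\to1$, the two components would give $L(x)\to c-1$ and $L(x)\to2(c-1)$, which is impossible.

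The map $F:=\varphi_{c_{s-1}}\circ\dots\circ\varphi_{c_0}$ fixes $p$ and $0$. Move $x^{(0)}$ along the segment from $p$ to $0$ until $\|F(x^{(0)})-p\|$ first equals $\delta$. By a), the quantity $\langle\varphi_c(F(x^{(0)})),p\rangle$ changes sign on the way. By b), we obtain a $\varphi$-orbit with $x^{(s+1)}\in p^\perp\setminus\{0\}$. It cannot have met the fixed points $\pm p$, so it is an orbit of the algorithm. Its norm tends to $\|x^{(s+1)}\|\prod_{r>s}|1-c_r|>0$, a contradiction. □

## 4 Examples

**First Example.** With the step $S^{-1}G$ at the data points, Theorem 3.10 of [10] does not extend to invertible $K$, even for periodic step sizes in $[1,2)$. Let $M=1$, $p_1=0$, $w_1=83000$ and $\lambda=1$. Choose $K$ and $f$ such that
$$A=\begin{pmatrix}187&459\\459&189763\end{pmatrix},\qquad b:=K^{\mathrm T}f=\begin{pmatrix}33000\\81000\end{pmatrix}.$$
The matrix $A$ is positive definite, and $0$ is not optimal since $\theta:=1-w_1/\|b\|>0$. With $y:=(10,0)^{\mathrm T}$ and $z:=(\frac45,\frac35)^{\mathrm T}$ one checks that
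$$Ay=\tfrac{17}{300}\,b,\qquad S(y)\big(\tfrac{58}{15},\tfrac25\big)^{\mathrm T}=b,\qquad S(z)z=\tfrac{81}{40}\,b .$$
The step of [10] maps $0$ to $c\theta A^{-1}b$, and $T_1(x)=S(x)^{-1}b$ for $x\neq0$. Hence the step sizes $\frac{17}{300\theta}\approx1.11$, $\frac32$, $\frac{81}{41}$, repeated periodically, produce the cycle $0\to y\to z\to0$. With (2), the same step sizes lead to convergence by Theorem 3.1 i).

**Second Example.** For periodic long steps as in [4], the failure is stable under perturbations.

**Proposition 4.1.** *Let $(c_r)$ be positive and periodic with $c:=\max_rc_r>2$. Then, for $d=1$, $K=1$ and $M=2$, convergence to the minimizer fails on a nonempty open set of data and starting points.*

**Proof:** Let $n$ be the period and assume first that $c_0=c$. For $E(x)=\frac12x^2+w|x-1|+w|x+1|$, the map $T_t$ agrees on $(-1,1)$ with
$$\varphi_t(x):=(1-t)x+\frac{2twx}{1+2w-x^2}.$$
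This function is odd, fixes $0$ and $\pm1$, and is strictly convex on $[0,1]$. Let $0<w\le\bar w:=(c-2)/4$. Then $\varphi_c'(0)<0$, so $\varphi_c$ attains its minimum $-v(w)$ over $[0,1]$ at a unique point $a(w)\in(0,1)$. Both $a$ and $v$ are continuous, and $v(w)>1$ for small $w$.

For $w=\bar w$ we have $|\varphi_t(x)|<|x|$ whenever $0<|x|<1$ and $0<t\le c$. Hence there is a largest $\underline w<\bar w$ with $v(\underline w)=1$. For $w\in[\underline w,\bar w]$, every $\varphi_{c_r}$ maps $[-1,1]$ into itself, since $-1\le\varphi_c(x)\le\varphi_{c_r}(x)\le x$ on $[0,1]$.

Let $F:=\varphi_{c_{n-1}}\circ\dots\circ\varphi_{c_0}$. Then $|F(a)|=1>a$ at $\underline w$, and $|F(a)|<a$ at $\bar w$. Thus $F(a)=\pm a$ for some $w$. For this $w$ we have $F(F(a))=a$ and $(F\circ F)'(a)=0$, and the orbit of $a$ avoids $0$ and $\pm1$. Consequently $2n$ steps of the algorithm map a small compact interval around $a$ into its interior. This persists for nearby data, whose minimizer is close to $0$. If $c_0\ne c$, we apply the construction to a shifted sequence and continue the periodic orbit back to time $0$. □

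**Third Example.** No sequence which is admissible for $K=I$ gives an error $o(1/r)$ for all such problems. Let $E(x)=\frac12(x-1)^2+|x|$, with minimizer $0$. By Proposition 3.4 the sequence satisfies (C1), so we can choose $0<x^{(0)}<1/\sup_r c_r$. Since $H(x)=x^2/(1+x)$ for $x>0$, the iterates are positive and decreasing, and
$$\frac1{x^{(r+1)}}-\frac1{x^{(r)}}=\frac{c_r}{1+(1-c_r)x^{(r)}}.$$
It follows that $x^{(r)}\to0$ and $x^{(r)}\sum_{j<r}c_j\to1$. Hence $\liminf r\,x^{(r)}\ge\frac12$, while $c_r\equiv1$ already gives $r\,x^{(r)}\to1$.

## 5 Conclusions

After a change of the step at the data points, Weiszfeld's algorithm converges for every operator $K$, with or without a unique minimizer, under the step size conditions of Theorem 3.1. Among the sequences which are not borderline, these conditions are also necessary. For the classical median problem we have characterized all admissible positive sequences.

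For $\lambda>0$ and borderline sequences we have not obtained a full characterization. Under the assumptions of Theorem 3.2 i), it remains only to decide when the iterates can escape to infinity.

## A Appendix

Here we establish the convergence statements of Theorems 3.1 and 3.2. We write $\Delta_r:=\Delta(x^{(r)})$. The first lemma starts from the expansion at a data point which is used in [6] and [10, Lemma A.2]. For $c<1$ a non-optimal data point need not repel the iterates, so we follow one coordinate instead of the distance.

**Lemma A.1.** *Let $p_k\notin\operatorname{argmin}E$. Then there exist $\varepsilon,\kappa>0$ with the following properties.*

i) *If $0<\|x-p_k\|\le\varepsilon$ and $0<c\le2+\varepsilon$, then $E(x)-E(T_c(x))\ge\kappa\|T_c(x)-x\|$.*

ii) *If $\limsup c_r\ge\frac12$ and $\|x^{(r)}-p_k\|\le\varepsilon$ for all large $r$, then $p_k$ is not a cluster point of the iterates.*

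**Proof:** After a translation, $p_k=0$. Set $\rho:=\|x\|$, $\gamma:=\|G_k\|/w_k>1$, $u:=-G_k/\|G_k\|$ and $\beta:=(\gamma-1)/2$. As $\rho\to0$ we have $G(x)=G_k+w_kx/\rho+O(\rho)$ and $S(x)^{-1}=\frac{\rho}{w_k}(I+O(\rho))$. Therefore
$$H(x)=x-\gamma\rho u+O(\rho^2).$$
Hence there is a constant $C$ such that, for all small $\rho>0$,
$$\langle T_1(x),u\rangle\ge(1+\beta)\rho,\qquad\beta\rho\le-\langle H(x),u\rangle\le\|H(x)\|\le C\rho,\qquad D(x)\le C\rho. \tag{8}$$
Choose $\varepsilon$ such that (8) holds for $0<\rho\le\varepsilon$ and $\varepsilon C\le w_k\beta^2/2$.

i) We have $D(x)\ge\frac{w_k}{\rho}\|H(x)\|^2\ge w_k\beta\|H(x)\|$. For $c\le1$ the assertion thus follows from (3). For $1\le c\le2+\varepsilon$ we get from (8) that
$$\|T_c(x)\|-\rho\ge c\|T_1(x)\|-c\rho\ge c\beta\rho .$$
Keeping only the $k$-th term of $R$ in (3), we obtain
$$2\big(E(x)-E(T_c(x))\big)\ge w_kc^2\beta^2\rho-c\,\varepsilon C\rho\ge\frac{w_k\beta^2}{2}\,c\rho\ge\frac{w_k\beta^2}{2C}\|T_c(x)-x\|.$$

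ii) By (8), every step from the punctured ball increases $\langle x,u\rangle$. Fix $c_*$ with $\frac1{2+\beta}<c_*<\frac12$. For $c\ge c_*$ we have
$$\langle T_c(x),u\rangle\ge\langle T_{c_*}(x),u\rangle\ge-(1-c_*)\rho+c_*(1+\beta)\rho>0 .$$
Both statements also hold for $x=0$, since $T_c(0)$ is a positive multiple of $u$ by (2). As $c_r\ge c_*$ infinitely often, the sequence $\langle x^{(r)},u\rangle$ is eventually increasing and positive. Thus $0$ is not a cluster point. □

**Lemma A.2.** *Assume (C1), (C2) and $\sum(c_r-2)_+<\infty$. Then $\Delta_r\to0$ for every problem (1) and every starting point.*

**Proof:** By (4), the sequences $\Delta_r$, $D(x^{(r)})$ and $x^{(r)}$ are bounded. Summing (3), we see that $\Delta_r$ converges and that
$$\sum_rc_r(2-c_r)_+D(x^{(r)})<\infty,\qquad\sum_rR(x^{(r)},c_r)<\infty .$$
Assume that $\lim\Delta_r>0$. By (C2), we have $D(x^{(r)})\to0$ along some convergent subsequence. Its limit is not a minimizer, and by continuity of $D$ outside $P$ it must be a point $p_k$. Let $\varepsilon,\kappa$ be as in Lemma A.1 and put $\rho_r:=\|x^{(r)}-p_k\|$.

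By Lemma A.1 ii), we have $\rho_r>\varepsilon$ infinitely often. So there are arbitrarily large indices $s<t$ with
$$\rho_s>\varepsilon,\qquad\rho_t<\varepsilon/4,\qquad\varepsilon/4\le\rho_r\le\varepsilon\quad\text{for }s<r<t .$$
If $\rho_{s+1}\le\varepsilon/2$, then $R(x^{(s)},c_s)\ge w_k(\rho_s-\rho_{s+1})^2/\rho_s\ge w_k\varepsilon/4$. Otherwise Lemma A.1 i) gives $\Delta_{s+1}-\Delta_t\ge\kappa\varepsilon/4$. Both alternatives are impossible for large $s$. □

In the next lemma the energy need not be monotone, and its increases need not be summable a priori.

**Lemma A.3.** *Under the assumptions of Theorem 3.2 i), either $\Delta_r\to0$ or $\|x^{(r)}\|\to\infty$.*

**Proof:** Assume that neither holds. Choose $\delta>0$ with $5\delta<\limsup\Delta_r$, and $B<\infty$ with $B-\delta>\max\{4\delta,\liminf\Delta_r\}$. The set $\mathcal B:=\{x:\delta\le\Delta(x)\le B\}$ is compact and contains no minimizer. By Lemma 2.2 i) we have $\operatorname{dist}(x^{(r)},V)\to0$.

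1\. There is $\kappa>0$ such that
$$\Delta_r-\Delta_{r+1}\ge\kappa\|x^{(r+1)}-x^{(r)}\|\qquad\text{for all large }r\text{ with }x^{(r)}\in\mathcal B\setminus P. \tag{9}$$
Otherwise there is a subsequence in $\mathcal B\setminus P$ along which $x^{(r)}\to\tilde x\in\mathcal B\cap V$, $c_r\to c\in[0,2]$, and the quotient
$$\frac{\Delta_r-\Delta_{r+1}}{\|x^{(r+1)}-x^{(r)}\|}=\frac{(2-c_r)D(x^{(r)})+R(x^{(r)},c_r)/c_r}{2\|H(x^{(r)})\|}$$
has a nonpositive upper limit. Lemma A.1 i) excludes $\tilde x\in P$. If $c<2$, the lower limit is at least $(2-c)D(\tilde x)/(2\|H(\tilde x)\|)>0$. If $c=2$, the quotient tends to $R(\tilde x,2)/(4\|H(\tilde x)\|)$, which is positive by Lemma 2.2 ii). This proves (9).

2\. To include steps starting in $P$, we use
$$\Phi(x):=\Delta(x)-\eta\operatorname{dist}(x,P).$$
Here $0<\eta\le\kappa/2$ is so small that $\Delta-\delta\le\Phi\le\Delta$ on $\{\Delta\le4B\}$. We claim that there are $\kappa'>0$ and $r_0$ such that
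$$\Phi(x^{(r)})-\Phi(x^{(r+1)})\ge\kappa'\|x^{(r+1)}-x^{(r)}\|\qquad\text{for }r\ge r_0\text{ with }x^{(r)}\in\mathcal B. \tag{10}$$
Outside $P$ this follows from (9), since the distance function is 1-Lipschitz. For $p_k\in\mathcal B$ consider
$$\frac{\Phi(p_k)-\Phi(T_c(p_k))}{c}=\frac{2-c}{2}D(p_k)+\frac{R(p_k,c)}{2c}+\frac{\eta}{c}\operatorname{dist}(T_c(p_k),P).$$
This continuous function of $c>0$ is at least $D(p_k)/2$ on $(0,1]$ and positive on $[1,2)$. It is also positive at $c=2$: either $T_2(p_k)\notin P$, or $T_2(p_k)=p_l$ with $l\neq k$, and then $R(p_k,2)\ge w_l\|p_k-p_l\|$. Hence it has a positive lower bound on some interval $(0,2+\varepsilon']$. As $P$ is finite and $\limsup c_r\le2$, we obtain (10).

3\. We enlarge $r_0$ so that $c_r\le3$, and hence $\Delta_{r+1}\le4\Delta_r$, for $r\ge r_0$. Let $h\in[4\delta,B-\delta]$. After time $r_0$ the iterates cannot leave the set $U_h:=\{\Delta\le B,\ \Phi\le h\}$. Indeed, let $x^{(r)}\in U_h$. If $\Delta_r<\delta$, then $\Delta_{r+1}<4\delta\le h$. Otherwise $\Phi(x^{(r+1)})\le h$ by (10), and $\Delta_{r+1}\le4B$ implies $\Delta_{r+1}\le h+\delta\le B$.

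By the choice of $B$, the iterates enter $U_{B-\delta}$ after time $r_0$. They never enter $U_{4\delta}$ after that time, since this would give $\limsup\Delta_r\le5\delta$. Thus $x^{(r)}\in\mathcal B$ for all large $r$.

4\. By (10) the sequence has finite length and converges to some $\tilde x\in\mathcal B$. Lemma A.1 ii) excludes $\tilde x\in P$. Then $H(x^{(r)})\to H(\tilde x)\ne0$ and $c_rH(x^{(r)})\to0$. This forces $c_r\to0$, contrary to (C1). □

**Lemma A.4.** *Let $\lambda=0$ and assume (C1), (C3) and (C4). Then $\|x^{(r)}\|\not\to\infty$.*

**Proof:** By Lemma 2.2 i) we have $\operatorname{dist}(x^{(r)},V)\to0$, which settles the case $M=1$. Let $M\ge2$ and translate so that $\sum w_ip_i=0$. Then $V$ is a linear space, on which $\Gamma:=\sum w_ip_ip_i^{\mathrm T}/\sum w_i$ is positive definite. As $\|x\|\to\infty$,
$$\frac1{\|x-p_i\|}=\frac1{\|x\|}\Big(1+\frac{\langle x,p_i\rangle}{\|x\|^2}+O(\|x\|^{-2})\Big),\qquad\text{hence}\qquad T_1(x)=\frac{\Gamma x}{\|x\|^2}+O(\|x\|^{-2}).$$
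Assume that $\|x^{(r)}\|\to\infty$ and put $m_r:=T_1(x^{(r)})$. Then $m_r\to0$, and there are $0<\alpha\le\beta$ with $\alpha\le\langle x^{(r)},m_r\rangle\le\beta$ for large $r$. With $b:=4\beta+2\alpha$ and $v_r:=\|x^{(r)}\|^2-b$ we have
$$v_{r+1}=(1-c_r)^2v_r+c_r\Big[2(1-c_r)\langle x^{(r)},m_r\rangle+c_r\|m_r\|^2-b(2-c_r)\Big].$$
For $c_r\le\frac32$ the bracket is at most $2\beta-b/2+o(1)=-\alpha+o(1)$. For $c_r>\frac32$ it is at most $-\alpha+b(c_r-2)_++o(1)=-\alpha+o(1)$. Hence there is an index $s$ such that
$$0<v_{r+1}\le(1-c_r)^2v_r-\tfrac{\alpha}{2}c_r\qquad\text{for }r\ge s .$$
In particular $c_r\ne1$ for $r\ge s$. Dividing by $\prod_{j=s}^r(1-c_j)^2$ and summing gives
$$\frac\alpha2\sum_{r\ge s}c_r\prod_{j=s}^r(1-c_j)^{-2}\le v_s,$$
contrary to (C4). □

It remains to pass from the values to the iterates.

**Lemma A.5.** *If $(c_r)$ is bounded and $\Delta_r\to0$, then $x^{(r)}$ converges to a minimizer.*

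**Proof:** The iterates are bounded and all their cluster points are minimizers. So we may assume that there is more than one minimizer.

On a segment of minimizers with unit direction $e$, every summand of $E$ is affine. Therefore $\lambda Ke=0$, and all $p_i$ lie on the line through the segment, but not in its interior. The sum of weighted distances is constant on the segment, so $M\ge2$ and the line is determined by $P$. After a translation we thus have $p_i=t_ie$ and $\operatorname{argmin}E=[\alpha,\beta]e$, where no $t_i$ lies in $(\alpha,\beta)$ and
$$\sum_{i=1}^Mw_i\operatorname{sgn}(t-t_i)=0\qquad\text{for }t\in(\alpha,\beta). \tag{11}$$
Write $x^{(r)}=\tau_re+z_r$ with $z_r\perp e$. Then $z_r\to0$. Since $M\ge2$, the function $L$ has a positive lower bound on bounded sets. From $L\|H\|^2\le D\le2\Delta$ we get $\tau_{r+1}-\tau_r\to0$.

Assume that $\liminf\tau_r<\limsup\tau_r$. Both numbers lie in $[\alpha,\beta]$. The function
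$$\psi(t):=\sum_{i=1}^Mw_i\frac{\operatorname{sgn}(t-t_i)}{(t-t_i)^2}$$
is strictly decreasing on $(\alpha,\beta)$. So there is a compact interval $J\subset(\liminf\tau_r,\limsup\tau_r)$ of positive length on which $\psi$ has no zero. For $\tau_r\in J$ we have $x^{(r)}\notin P$. Using $S(x)e=L(x)e$, $\lambda Ke=0$ and (11), we obtain
$$\tau_{r+1}-\tau_r=-\frac{c_r}{L(x^{(r)})}\sum_{i=1}^M\frac{w_i(\tau_r-t_i)}{\sqrt{(\tau_r-t_i)^2+\|z_r\|^2}}=\frac{c_r\|z_r\|^2}{2L(x^{(r)})}\big(\psi(\tau_r)+O(\|z_r\|^2)\big).$$
Thus, for large $r$, the increments starting in $J$ are all nonnegative or all nonpositive. As the increments tend to zero, $\tau_r$ cannot cross $J$ infinitely often in both directions. This contradicts the choice of $J$. □

**Proof of Theorems 3.1 and 3.2:** The necessity statements follow from Propositions 3.4–3.6. Note that the problems in Propositions 3.4 and 3.5 belong to the class $K=I$, and that those in Proposition 3.4 satisfy $\operatorname{aff}P=\mathbb R^d$.

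Theorem 3.2 i) follows from Lemmas A.3 and A.5. Together with Lemma A.4 it gives the sufficiency in Theorem 3.2 ii).

A sequence which satisfies (C1) and is not borderline has $\sum(c_r-2)_+<\infty$. Hence the sufficiency in Theorem 3.1 i) follows from Lemmas A.2 and A.5. For such a sequence the iterates are bounded by (4), so the sufficiency in Theorem 3.1 ii) and iii) follows from Theorem 3.2 i). □
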